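# A short proof of the unlearnability of mixed-state phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Zou, Negari, Melko and Hsieh showed that locally indistinguishable (LI) states cannot be learned from local statistical queries. They deduced the same for distributions with long-range conditional mutual information (CMI) and for nontrivial mixed-state phases. We give a simpler proof with no loss in the bounds. Hardness follows from a coupling in which a query only rarely reveals one bit about the target. The passage from CMI to LI follows from $\ln z\le z-1$, with no entropy continuity theorem. One further lemma gives both the converse implication and an efficient learner for finite Markov length, the latter with smaller exponents.

---

*Introduction.–* A learner that sees its data only through local averages can miss global structure, such as the total parity of a bit string. Which distributions hide information in this way?

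Ref. [1] answers in the language of mixed-state phases. Its main result has three parts:

1. LI states cannot be learned from local statistical queries (SQ), or by noisy gradient descent built on such queries.
2. A classical distribution with long-range CMI has an LI partner, and so cannot be learned from spatially local queries.
3. The obstruction persists throughout a phase, including phases with strong-to-weak spontaneous symmetry breaking (SWSSB).

Two companion results hold in one dimension: finite Markov length implies learnability, and LI implies long-range CMI.

In this work, we prove all five statements. We give new proofs of parts 1 and 2 and of the companion results. Part 3 is already a short light-cone argument in Ref. [1], and we retain it. The main result needs only basic properties of Shannon entropy and the Cauchy–Schwarz inequality. The companion results also use Pinsker's inequality. No lemma of Ref. [1] is assumed.

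Several earlier works are close to ours. Part 2 is derived in Ref. [1] from the Alicki–Fannes inequality [2]. One could instead use the sharp continuity bound of Alhejji and Smith [3], for which Berta *et al.* recently found a short proof using an auxiliary comparison distribution [4]. That bound is slightly stronger than our Eq. (4), and an inequality of the same form without conditioning is due to Csiszár [5]. What we add here is the direct proof.

Our coupling is a form of dithered rounding [6], which Ref. [7] applied to statistical queries. Our treatment of gradient descent uses Le Cam's standard affinity method [8]. Reconstruction from marginals goes back at least to Chow and Liu [9], and Ref. [1] imports it from Ref. [10]. The expansion in single-site CMIs used below is that of the information lattice [11].

*Local query model.–* Logarithms are natural, $h$ is the binary entropy, and $z_+=\max(z,0)$. For distributions on a finite set,
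$$
\mathrm{TV}(p,q):=\tfrac12\|p-q\|_1=\mathbb E_p\,(1-q/p)_+ . \tag{1}
$$

A query is an observable $\phi$ with $\|\phi\|\le1$ acting on at most $\ell$ of the $n$ sites. In the spatially local model these sites must form a geometric patch. Given a target $\rho$, an oracle of tolerance $\tau$ returns $\operatorname{tr}(\rho\phi)$ with error at most $\tau$.

Following Ref. [1], we prove hardness even for the *uniform oracle*, whose errors are independent and uniform on $[-\tau,\tau]$. Our learner works for every oracle.

Two states, classical or quantum, are *$(\delta,\Gamma)$-LI* if
$$
|\operatorname{tr}((\rho_1-\rho_0)\phi)|\le\delta\ \text{ for every query }\phi,
\qquad \|\rho_1-\rho_0\|_1\ge\Gamma .
$$
In the applications, $\Gamma$ is a positive constant and $\delta$ is superpolynomially small. We write $\rho_\lambda=(1-\lambda)\rho_0+\lambda\rho_1$.

*Hardness from local indistinguishability.–* When $\delta\le2\tau$, an adversarial oracle can simply answer as if the target were $\rho_{1/2}$. The uniform oracle behaves almost the same way. It can be simulated so that, with probability $1-\delta/2\tau$, it ignores $\lambda$. Otherwise it uses only the comparison of $\lambda$ with a uniformly random threshold.

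For uniform $\lambda\in[0,1]$, such a comparison carries $\int_0^1h=1/2$ nat. The answers $\mathbf v$ to $Q$ adaptive queries therefore satisfy
$$
I(\lambda:\mathbf v)\le\frac{Q\delta}{4\tau}, \tag{2}
$$
which is the bound of Ref. [1]. The proof involves no differential entropy and no posterior distribution of $\lambda$. It also bounds the learner's success probability directly.

For $T$ steps of gradient descent with learning rate $\gamma$ and Gaussian noise of width $\sigma$, we recover the trajectory bound
$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac{\gamma\delta\sqrt T}{2\sigma}. \tag{3}
$$
Here $\delta$ bounds the Euclidean distance between the two gradients. Completing a square replaces the relative-entropy chain rule, the Gaussian relative entropy and Pinsker's inequality. Both proofs are in Appendix A.

*Easiness of learning short-range CMI states.–* On a chain with finite Markov length, the learner queries the probability of every pattern in every window of $O(\log n)$ sites. It adds $\tau$ to each answer and multiplies the resulting conditional probabilities. The shift makes every estimate nonnegative, so the output is a probability distribution. Its error is read off from a factorization of the likelihood ratio (Appendix C).

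*Hardness of learning long-range CMI states.–* Let $\epsilon=I(A:C|B)$, and let $d$ be the smaller of the numbers of configurations of $A$ and $C$. As in Ref. [1], the partner of $p_{ABC}$ is $q=p_{AB}\,p_{C|B}$. With $y=p/q$ and $t=\mathrm{TV}(p,q)$,
$$
\mathbb E_p\ln y=\epsilon,\qquad \mathbb E_p(1-1/y)_+=t,\qquad \mathbb E_p\,y\le d .
$$
One scalar inequality relates these three functions of $y$, and gives
$$
\epsilon\le t\ln\frac{ed}{t},\qquad \|p-q\|_1\ge\frac{\epsilon}{\ln(2d/\epsilon)} . \tag{4}
$$
For constant $\epsilon$ and $d$, the two distributions are thus a constant distance apart. They agree exactly on every query that misses $A$ or misses $C$. Appendix D gives the proof and the converse.

*Unlearnable phases.–* A shallow channel enlarges the support of a query only to its light cone, so it preserves local agreement. A common recovery channel or a conserved charge preserves global distance. Hardness therefore extends from a fixed-point state to its phase (Appendix B).

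*Discussions.–* The coupling explains the constant in Eq. (2) as the product of a leak probability $\delta/2\tau$ and half a nat per leak. It also shows that the information grows at most logarithmically in $Q$.

Like the theorems of Ref. [1], these results concern the local SQ model. Whether a given neural network is described by that model is a separate question, which we do not address.

## Appendix A: Unlearnability of LI states

### 1. Information-theoretic bound

**Theorem 1.** *Let $\rho_0,\rho_1$ be $(\delta,\Gamma)$-LI, with $\beta:=\delta/2\tau\le1$. Consider any adaptive randomized learner making $Q$ queries to the uniform oracle.*

*(1) For uniform $\lambda\in[0,1]$ and target $\rho_\lambda$,*
$$I(\lambda:\mathbf v)\le\min\{Q\beta/2,\ \ln(1+Q\beta)\}.$$

*(2) Let $s_\lambda$ be the probability that, on target $\rho_\lambda$, the output satisfies $\|\tilde\rho-\rho_\lambda\|_1<\eta$. If $|\lambda-\lambda'|\ge2\eta/\Gamma$, then $s_\lambda+s_{\lambda'}\le1+Q\beta$.*

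*Proof.* Let $\omega$ consist of the learner's coins and independent uniform variables $U_j,S_j\in[0,1]$ for $j\le Q$. All are independent of $\lambda$.

Write the mean of the $j$th query on $\rho_\lambda$ as $\mu_j+2\tau\lambda\beta_j$. Then $|\beta_j|\le\beta$. Negating the query and its answer if necessary, assume $\beta_j\ge0$. Answer with $v_j=\mu_j-\tau+2\tau w_j$, where
$$
w_j=\begin{cases}\beta_j+(1-\beta_j)S_j,&U_j\ge\beta_j,\\[2pt] \beta_jS_j+\mathbf 1[S_j<\lambda],&U_j<\beta_j.\end{cases}
$$
Given $\lambda$ and the past, the first branch puts unit density on $[\beta_j,1]$. The second puts unit density on $[\lambda\beta_j,\beta_j]\cup[1,1+\lambda\beta_j]$. So $w_j$ is uniform on $[\lambda\beta_j,1+\lambda\beta_j]$, and this is exactly the uniform oracle.

By induction on $j$, the entire run is a function of $\omega$ and the bits
$$Y_j=\mathbf 1[U_j<\beta]\;\mathbf 1[S_j<\lambda].$$
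These bits do not depend on which queries are asked. By data processing and subadditivity,
$$
I(\lambda:\mathbf v)\le H(Y|\omega)\le\sum_jH(Y_j|\omega)=Q\beta\int_0^1h(s)\,ds=\frac{Q\beta}2 .
$$
Given $\omega$, the $N=\#\{j:U_j<\beta\}$ active thresholds cut $[0,1]$ into at most $N+1$ intervals, on each of which $Y$ is constant. Hence also $H(Y|\omega)\le\mathbb E\ln(1+N)\le\ln(1+Q\beta)$.

For (2), use the same $\omega$ for both targets. With probability at least $1-Q\beta$ we have $N=0$, and the two outputs coincide. Since $\|\rho_\lambda-\rho_{\lambda'}\|_1\ge2\eta$, a common output cannot succeed for both. ∎

In particular, learning both $\rho_0$ and $\rho_1$ to error below $\Gamma/2$, each with probability $2/3$, requires $Q\ge2\tau/(3\delta)$. If $\delta=0$, no number of queries suffices.

### 2. Noisy gradient descent

Let $g_j(\theta)$ be the gradient of the loss for target $\rho_j$. Training follows
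$$\theta_{k+1}=\theta_k-\gamma g_j(\theta_k)+Z_k,$$
with independent $Z_k\sim\mathcal N(0,\sigma^2 I)$ and a common initial law. Let $\mathbb P_j$ be the law of $(\theta_0,\dots,\theta_T)$.

**Theorem 2.** *If $\|g_1(\theta)-g_0(\theta)\|_2\le\delta$ for all $\theta$, then Eq. (3) holds.*

*Proof.* Completing the square in the noise density $f$ gives
$$
\sqrt{f(z-a)f(z-b)}=e^{-\|a-b\|_2^2/8\sigma^2}\,f\!\left(z-\tfrac{a+b}2\right).
$$
Let $P_0,P_1,P_{1/2}$ be the trajectory densities for the gradients $g_0$, $g_1$ and $(g_0+g_1)/2$. They are taken relative to the initial law times Lebesgue measure. Multiplying the identity over the $T$ steps gives
$$\sqrt{P_0P_1}\ge e^{-T\gamma^2\delta^2/8\sigma^2}P_{1/2}.$$
Thus $\Phi:=\int\sqrt{P_0P_1}\ge e^{-T\gamma^2\delta^2/8\sigma^2}$. By Cauchy–Schwarz,
$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)=\tfrac12\int\big|\sqrt{P_0}-\sqrt{P_1}\big|\big(\sqrt{P_0}+\sqrt{P_1}\big)\le\sqrt{1-\Phi^2}\le\frac{\gamma\delta\sqrt T}{2\sigma}.\qquad∎
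$$

The Euclidean hypothesis and the normalization $\mathrm{TV}=\frac12\|\cdot\|_1$ are those used in the proof in Appendix C of Ref. [1]. If the gradient has $M$ components and each is a query, LI gives the hypothesis with $\sqrt M\delta$ in place of $\delta$. This remains superpolynomially small for polynomial $M$.

## Appendix B: Stability within a phase

This argument is that of Ref. [1], with the approximation error kept explicit.

**Theorem 3.** *Let $\mathcal E$ be a channel circuit, and let $\|\rho_j-\mathcal E(\sigma_j)\|_1\le\eta$ for $j=0,1$. Suppose $|\operatorname{tr}((\sigma_1-\sigma_0)\psi)|\le\delta$ whenever $\|\psi\|\le1$ and $\psi$ is supported in the backward light cone of a query. Then $\rho_0,\rho_1$ are $(\delta+2\eta,\ \|\sigma_1-\sigma_0\|_1-2\eta)$-LI in each of the following cases.*

*(1) Some channel $\mathcal D$ satisfies $\|\mathcal D(\rho_j)-\sigma_j\|_1\le\eta$ for both $j$.*

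*(2) $\sigma_j=2^{-n}(1+(-1)^jP)$ with $P=\prod_iZ_i$, and $\mathcal E$ is strongly symmetric, so that $\mathcal E^*(P)=P$.*

*Proof.* For a query $\phi$, the observable $\mathcal E^*(\phi)$ has norm at most one and is supported in the light cone. This gives the local bound. In case (1), the global bound follows because $\mathcal D$ contracts trace distance. In case (2), $\|\sigma_1-\sigma_0\|_1=2$ and $\operatorname{tr}(P(\rho_0-\rho_1))\ge2-2\eta$. ∎

Ref. [1] assumes $\delta=O(e^{-n^{1-c_0}/\ell})$ for observables on $\ell$ sites and treats $\eta$ as negligible. A lattice circuit of polylogarithmic depth multiplies $\ell$ by a polylogarithmic factor, which is absorbed by any increase of $c_0$. In the SWSSB case (2), one has $\delta=0$ as long as each light cone omits a site. Theorems 1 and 2 therefore apply throughout these phases.

## Appendix C: Learning at finite Markov length

Partition the sites into ordered blocks $C_1,\dots,C_m$. For each $i$, split the sites of the earlier blocks into a buffer $B_i$ and a remainder $A_i$. Set
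$$\Lambda(p)=\sum_iI(A_i:C_i|B_i)_p .$$
Given nonnegative tables $u_i(b,c)$ on $B_iC_i$, put $u_i(b)=\sum_cu_i(b,c)$ and
$$\hat u(x)=\prod_i\frac{u_i(b_i,c_i)}{u_i(b_i)} .$$
Here $b_i,c_i$ are the restrictions of $x$, and a conditional with zero denominator is taken to be uniform. Then $\hat u$ is a probability distribution, even if the tables are unnormalized or mutually inconsistent.

**Lemma 4.** *For every distribution $p$,*
$$
\mathrm{TV}(p,\hat u)\le\sqrt{\frac{\Lambda(p)}2}+\sum_i\Big[\sum_{b,c}\big(p_{B_iC_i}(b,c)-u_i(b,c)\big)_++\sum_b\big(u_i(b)-p_{B_i}(b)\big)_+\Big].
$$

*Proof.* Let $\bar p(x)=\prod_ip(c_i|b_i)$. Since $p(x)=\prod_ip(c_i|a_i,b_i)$, we have $D_{KL}(p\|\bar p)=\Lambda(p)$. Pinsker's inequality $\mathrm{TV}^2\le D_{KL}/2$ [8] gives $\mathrm{TV}(p,\bar p)\le\sqrt{\Lambda(p)/2}$.

Fix $x$ with $p(x)>0$. If every $u_i(b_i,c_i)$ is positive, then
$$
\frac{\hat u}{p}=\frac{\bar p}{p}\,\prod_i\frac{u_i(b_i,c_i)}{p(b_i,c_i)}\,\frac{p(b_i)}{u_i(b_i)} .
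$$
Positive numbers satisfy $(1-\prod_k z_k)_+\le\sum_k(1-z_k)_+$ and $(1-1/z)_+\le(z-1)_+$. Therefore
$$
\Big(1-\frac{\hat u}p\Big)_+\le\Big(1-\frac{\bar p}p\Big)_++\sum_i\Big[\Big(1-\frac{u_i(b_i,c_i)}{p(b_i,c_i)}\Big)_++\Big(\frac{u_i(b_i)}{p(b_i)}-1\Big)_+\Big].
$$
This also holds if some $u_i(b_i,c_i)=0$, since the right side is then at least one. Average over $p$ and use Eq. (1). ∎

**Theorem 5.** *Let $p$ be a distribution of bits $X_1,\dots,X_n$ on an open chain. Suppose $I(A:C|B)\le\mathrm{poly}(|A|,|C|)\,e^{-|B|/\xi}$ for all consecutive intervals $A,B,C$, and fix $\alpha>0$. There is a learner that makes at most $4n^{1+\alpha\xi\ln2}$ queries, each on $O(\log n)$ adjacent sites, and outputs a distribution $\tilde p$ with*
$$
\|p-\tilde p\|_1\le O\big(n^{(1-\alpha)/2}\big)+16\,\tau\,n^{1+\alpha\xi\ln2}.
$$

*Proof.* Let $k=\lceil\alpha\xi\ln n\rceil$ and $C_i=\{i\}$. Let $B_i$ be the $k$ sites preceding $i$, or all preceding sites if there are fewer. Query the indicator of each pattern on each $B_iC_i$, for at most $n2^{k+1}$ queries in total. Let $u_i$ be the table of answers plus $\tau$, and output $\tilde p=\hat u$.

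Since $p_{B_iC_i}\le u_i\le p_{B_iC_i}+2\tau$, Lemma 4 gives
$$\|p-\tilde p\|_1\le\sqrt{2\Lambda(p)}+n2^{k+3}\tau .$$
The chain rule expands $\Lambda$ in CMIs between single sites, for which the polynomial prefactor is a constant $\kappa$:
$$
\Lambda(p)=\sum_{i-j>k}I(X_j:X_i\,|\,X_{j+1}\cdots X_{i-1})\le\kappa n\sum_{r\ge k}e^{-r/\xi}=O(n^{1-\alpha}).
$$
Finally, $2^k\le2n^{\alpha\xi\ln2}$. ∎

For $\alpha>2$ and small $c_0>0$, Theorem 1 of Ref. [1] uses $O(n^{1+2\alpha\xi})$ queries of tolerance $O(n^{-\alpha(2\xi+1/2)+c_0})$ to reach error $O(n^{1-\alpha/2+c_0})$. Substituting that tolerance into Theorem 5 gives this error bound with fewer queries.

## Appendix D: Long-range CMI and LI

### 1. From CMI to an LI partner

**Theorem 6.** *Partition the sites into $L,B,R$. Let $A\subseteq L$ and $C\subseteq R$ have $d_A$ and $d_C$ configurations, and put $d=\min(d_A,d_C)$. Suppose $\epsilon=I(A:C|B)_p>0$. Then $q=p_{LB}\,p_{R|B}$ agrees with $p$ on $LB$ and on $BR$, and $t=\mathrm{TV}(p,q)$ satisfies Eq. (4).*

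*Proof.* Summing over $R$ or over $L$ shows that the marginals agree. Likewise $q_{ABC}=p_{AB}\,p_{C|B}$. By symmetry, assume $d=d_A$. On the support of $p$, put
$$y=\frac{p(a,b,c)}{q(a,b,c)}=\frac{p(a|b,c)}{p(a|b)}\le\frac1{p(a|b)} .$$
Then $\mathbb E_p\ln y=\epsilon$ and $\mathbb E_p\,y\le\sum_{a,b}p(b)=d$. By Eq. (1), $\mathbb E_p(1-1/y)_+=\mathrm{TV}(p_{ABC},q_{ABC})\le t$.

For every $K\ge1$,
$$
\ln y\le(1-1/y)_+\ln K+y/K. \tag{5}
$$
This is clear for $y\le1$. For $y>1$, apply $\ln z\le z-1$ first at $z=y$ and then at $z=y/K$:
$$\ln y\le(1-1/y)(1+\ln y)\le(1-1/y)(\ln K+y/K).$$

Averaging Eq. (5) gives $\epsilon\le t\ln K+d/K$, which in particular forces $t>0$. The choices $K=d/t$ and $K=2d/\epsilon$ give the two parts of Eq. (4). Both are at least one, since $t\le1$ and $\epsilon\le\ln d$. ∎

The bound in Ref. [1] is $\|p-q\|_1\ge\min(1,\Gamma_0)$, where $\Gamma_0$ is the smallest root of $4\Gamma\ln d+2h(\Gamma)=\epsilon$. Theorem 6 implies it. Indeed $d\ge2$, so if $\Gamma=2t\le1$, then
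$$\epsilon\le\tfrac\Gamma2\ln(2ed)+\tfrac\Gamma2\ln\tfrac1\Gamma\le4\Gamma\ln d+2h(\Gamma),$$
and $\Gamma\ge\Gamma_0$ by continuity.

**Corollary 7.** *In the setting of Theorem 6, suppose no query meets both $L$ and $R$. Then $p$ and $q$ are $(0,\Gamma)$-LI with $\Gamma=\epsilon/\ln(2d/\epsilon)$. On at least one of them, any learner has error at least $\Gamma/2$ with probability at least $1/2$.*

*Proof.* Combine Theorem 6 with Theorem 1(2) at $\delta=0$. ∎

On an open chain, take $L$ and $R$ to be everything left and right of the interval $B$. The corollary then covers all queries on at most $|B|+1$ adjacent sites. On a ring, or for concentric regions in any dimension, it covers all patches too small to cross the buffer.

### 2. From an LI partner to CMI

**Theorem 8.** *Partition the sites into blocks $F_1,\dots,F_r$ with $r\ge3$. Suppose the marginals of $p$ and $q$ on each $F_iF_{i+1}$ are within $\eta$ in $\|\cdot\|_1$. Let $\epsilon$ be the largest value of $I(F_1\cdots F_{i-1}:F_{i+1}|F_i)$ over $2\le i<r$ and over both distributions. Then*
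$$\|p-q\|_1\le\sqrt{8(r-2)\epsilon}+(2r-3)\eta .$$

*Proof.* In Lemma 4, take $C_1=F_1F_2$, and take $C_i=F_{i+1}$ and $B_i=F_i$ for $2\le i<r$. Use the tables $u_i=q_{B_iC_i}$. Both $\Lambda(p)$ and $\Lambda(q)$ are at most $(r-2)\epsilon$.

Apply the lemma to $p$. Each of the $2(r-1)$ inner sums is at most $\eta/2$, and the one over $B_1=\emptyset$ vanishes. Apply it to $q$, and all of them vanish. Adding the two bounds and doubling gives the claim. ∎

Write $\Gamma=\|p-q\|_1$. For $r=3$ and $\Gamma>3\eta$, the theorem gives
$$\epsilon\ge\tfrac18(\Gamma-3\eta)^2 .$$
For a chain cut into $r=2n/l$ blocks of length $l/2$, with $\Gamma>4\eta n/l$, the inequality $8(r-2)\le2r^2$ gives
$$\epsilon\ge\tfrac12\Big(\frac{\Gamma l}{2n}-2\eta\Big)^2 .$$
These are the tripartite and many-body bounds of Ref. [1].

In the second bound the buffer has length $l/2$, like the blocks in the proof there. The length $l$ printed in that statement cannot be attained. To see this, compare the uniform distribution with its conditioning on even parity of the first $l+1$ bits. They agree on all intervals of $l$ sites and satisfy $\|p-q\|_1=1$, yet both have zero CMI across every buffer of length $l$.
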